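\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\EE}{{\rm E}}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}

\begin{document}

\title{Exposures Beyond the Largest Uncensored Lifetimes Interlace a Poisson Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a right censored sample, let $\sigma_j$ be the total cumulative hazard to which the individuals are exposed after the $j$th largest uncensored lifetime. Thus $\sigma_1$ is the exposure on the level stretch at the end of the Kaplan--Meier estimator. We show that there is a unit rate Poisson process $(\Gamma_j)$ with $\sigma_1\le\Gamma_1\le\sigma_2\le\Gamma_2\le\cdots$. This holds for every sample size, every continuous lifetime distribution, with or without cured individuals, and arbitrary censoring times independent of the lifetimes. The proof rests on a bijection between sets of words. As a consequence, the share of the late person-time which lies on the level stretch obeys a beta bound with one degree of freedom lost, and we show that this loss cannot be avoided. The bound holds in finite samples for increasing hazards, and asymptotically for von Mises lifetimes, with no regularity or balance condition on the censoring.
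\end{abstract}

\section{Introduction}\label{intro}
When the largest observations in a survival study are censored, the Kaplan--Meier estimator (KME) ends in a level stretch, which may be a sign that some individuals are cured. Maller and Resnick \cite{MR} studied two measures of this stretch, its length and the number of observations on it. For von Mises lifetime and censoring distributions whose hazards have a limiting ratio $\kappa$, they found logistic and geometric limit laws. Both involve $\kappa$, and the first also needs an unknown norming sequence. The finite sample laws, found later in \cite{MRS1}, involve the whole censoring distribution.

We ask whether some measure of the level stretch can be controlled \emph{without knowing anything about the censoring}. Heavier censoring puts more individuals on the stretch but shortens the time each spends there, which suggests adding up these times. The resulting person-time does have the required property. In fact the person-times on all the steps of the KME, read from right to left and weighted by the hazard, always form a Poisson process to within a single point.

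\subsection{The Data Model}\label{model}
The lifetimes $T_1^*,\dots,T_n^*$ are i.i.d.\ with cumulative distribution function (cdf) $pF$, where $0<p\le1$ and $F$ is a continuous proper cdf with $F(0)=0$. The remaining mass $1-p$ is at infinity and represents the cured. The censoring times $U_1,\dots,U_n$ are positive and finite, and are jointly independent of the lifetimes. Unless we say otherwise their joint law is arbitrary; they may, for instance, be constants. We observe $T_i=\min(T_i^*,U_i)$ and whether or not $T_i^*\le U_i$.

Let $D$ be the number of uncensored observations and $\tau_1>\dots>\tau_D$ their values, and put $\tau_{D+1}=0$. The level stretch runs from $\tau_1$ to $M(n)=\max_iT_i$. Write $Y(t)=\#\{i:T_i\ge t\}$ for the number at risk and $\Lambda=-\log(1-pF)$ for the cumulative hazard. For $1\le j\le D+1$ the \emph{person-time} and the \emph{exposure} beyond $\tau_j$ are
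\begin{equation}\label{defs}
W_j=\sum_{i=1}^n(T_i-\tau_j)^+=\int_{\tau_j}^{M(n)}Y(t)\,\rmd t,
\qquad
\sigma_j=\int_{\tau_j}^{M(n)}Y(t)\,\Lambda(\rmd t).
\end{equation}
The $W_j$ are observable, and $\sigma_j=\lambda W_j$ when the hazard is a constant $\lambda$. A scale free measure of the level stretch is
\[
R_k=W_1/W_{k+1},\quad 1\le k\le D,
\]
with $R_k=0$ for $k>D$. Throughout, $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process on $(0,\infty)$, and $\Gamma_0=0$. Our main results are as follows.

\begin{theorem}\label{main}
In the model just described:
\begin{enumerate}
\item On an extension of the probability space there is a unit rate Poisson process such that, almost surely,
\begin{equation}\label{inter}
\sigma_1\le\Gamma_1\le\sigma_2\le\Gamma_2\le\dots\le\Gamma_D\le\sigma_{D+1}\le\Gamma_{D+1}.
\end{equation}
\item If $\Lambda$ is convex (increasing hazard), then $R_k\le\Gamma_1/\Gamma_k$ simultaneously for all $k$. In particular,
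\begin{equation}\label{beta}
P[R_k>r]\le(1-r)^{k-1},\quad 0<r<1,\ k\ge1.
\end{equation}
\item Let $s_k(r)$ be the supremum of $P[R_k>r]$, for unit exponential lifetimes, over all $n$ and all i.i.d.\ censoring. Then for each $0<r<1$,
\begin{equation}\label{sharp}
\liminf_{k\to\infty}\frac{s_k(r)}{(1-r)^{k-1}}\ge\frac1e .
\end{equation}
\end{enumerate}
\end{theorem}

It is classical that deaths form a Poisson process when exposure is accumulated \emph{forwards} from time $0$. The sample ends at a stopping time of that process, and a Poisson process seen backwards from a stopping time need not resemble a Poisson process at all. For example, stopping at the first instant preceded by an empty interval of length $100$ forces the last gap to equal $100$. Part 1 says that no pattern of censoring can distort the backward view by more than one point.

Some distortion does occur. If the $\sigma_j$ were themselves Poisson points, the ratio $\sigma_1/\sigma_{k+1}$ would have tail $(1-r)^k$. Part 3 shows that this is not a valid bound, even after multiplication by a constant. Indeed, by taking $r$ near $1$ we see that no bound $C(1-r)^{k-\gamma}$ with $\gamma<1$ holds for all $k$ and $r$.

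Section \ref{prelim} states the two results on which \eqref{inter} depends. Section \ref{gumbel} treats lifetimes in the domain of attraction of the Gumbel distribution, and Section \ref{appl} contains examples and a discussion of earlier work. Proofs are in Sections \ref{pf2}--\ref{pf3}.

\section{Notation and Preliminary Results}\label{prelim}

\noindent{\it Stopped words.}\
A \emph{word} is a finite string of $0$s and $1$s. A set $\cL$ of words is \emph{closed under deletion} if removing any one letter from a word in $\cL$ gives a word in $\cL$. In our application a $0$ is a small amount of exposure, a $1$ is a death, and $\cL$ consists of the histories after which someone is still at risk.

\begin{theorem}[Reading a stopped word backwards]\label{word}
Let $\cL$ be closed under deletion, and let $\xi_1,\xi_2,\dots$ be i.i.d.\ letters with $0<P[\xi_1=1]<1$. Suppose that
\[
\nu=\min\{m\ge0:\xi_1\cdots\xi_m\notin\cL\}
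\]
is almost surely finite. Let $d$ be the number of $1$s in $\xi_1\cdots\xi_\nu$. For $1\le j\le d$ let $\alpha_j$ be the number of letters of this word which follow its $j$th last $1$, and put $\alpha_{d+1}=\nu$. Then there is a sequence $(\eta_m)$, which is a function of $(\xi_m)$ and has the same law, whose $1$s occur at positions $\beta_1<\beta_2<\cdots$ satisfying
\begin{equation}\label{dinter}
\alpha_1\le\beta_1\le\alpha_2\le\dots\le\beta_d\le\alpha_{d+1}\le\beta_{d+1}.
\end{equation}
\end{theorem}

\medskip\noindent{\it The hazard scale.}\
We may take $T_i^*=\inf\{t:\Lambda(t)\ge X_i\}$, where the $X_i$ are i.i.d.\ unit exponential and $\inf\emptyset=\infty$. Put $x_i=\Lambda(U_i)$. Since $\Lambda$ is continuous, observation $i$ is uncensored exactly when $X_i\le x_i$, and $\Lambda(T_i)=\min(X_i,x_i)$. Also $\sigma_j=\sum_i(\Lambda(T_i)-\Lambda(\tau_j))^+$. Hence the $\sigma_j$ are the person-times of the exponential sample $(X_i)$ censored at $(x_i)$.

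\medskip\noindent{\it Ageing and death as monotone maps.}\
Describe the sample at a given time by the vector $y\in[0,\infty)^n$ of remaining times until censoring, with $y_i=0$ for those no longer at risk. Write $|y|=\sum_iy_i$. For $0\le s<|y|$ define
\begin{equation}\label{age}
A_sy=\big((y_i-t)^+\big)_{1\le i\le n},\quad\text{where } t \text{ solves }\sum_{l=1}^n\min(y_l,t)=s,
\end{equation}
and put $A_sy=0$ for $s\ge|y|$. This is the state after a further exposure $s$ with no deaths. We have $|A_sy|=(|y|-s)^+$ and $A_sA_{s'}=A_{s+s'}$. Let $\Delta y$ be $y$ with its first positive coordinate replaced by $0$, and let $\Delta0=0$. Vectors are ordered coordinatewise.

\begin{theorem}[A monotone construction of the sample]\label{mach}
\
\begin{enumerate}
\item The maps $A_s$ and $\Delta$ preserve order, and $A_sy\le y$, $\Delta y\le y$.
\item Suppose the $x_i$ are finite. Let $\pi$ be a uniform random permutation and $E_1,E_2,\dots$ unit exponentials, all independent of each other and of $(x_i)$. Put $y^0=(x_{\pi(1)},\dots,x_{\pi(n)})$ and
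\[
y^j=\Delta A_{E_j}y^{j-1}\quad\text{for as long as } E_j<|y^{j-1}|.
\]
Let $D'\le n$ be the last index reached, and set
\[
\sigma'_j=|y^{D'}|+\sum_{i=D'-j+2}^{D'}E_i,\quad 1\le j\le D'+1.
\]
Then $(D',\sigma'_1,\dots,\sigma'_{D'+1})$ has the same law as $(D,\sigma_1,\dots,\sigma_{D+1})$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{pf2}.

\section{Lifetimes in the Domain of Attraction of the Gumbel}\label{gumbel}
In this section we make the same assumption on $F$ as in \cite{MR}: it is a von Mises distribution with infinite right endpoint, so that
\begin{equation}\label{vm}
1-F(t)=c_0\exp\Big\{-\int_{t_0}^t\frac{\rmd u}{f(u)}\Big\},\quad t>t_0,
\end{equation}
where $c_0>0$ and $f$ is positive and absolutely continuous with $f'(t)\to0$ as $t\to\infty$. The hazard $1/f$ may decrease, as it eventually does for the lognormal. We take the $U_i$ to be i.i.d.\ with a cdf $G$ having infinite right endpoint, but otherwise arbitrary.

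Because \eqref{inter} holds for all indices at once, the number of steps with which the level stretch is compared can be chosen from the data. Let
\[
K=\max\Big\{0\le k\le D:\sum_{j=1}^k\frac1{Y(\tau_j)}\le1\Big\},
\qquad
V_n=\max_{1\le k\le K}\frac{(k-1)W_1}{W_{k+1}-W_1},
\]
with $V_n=0$ if $K=0$. The $k$th ratio is the number of deaths we would predict on the level stretch from the death rate in $(\tau_{k+1},\tau_1)$. The restriction $k\le K$ confines attention to the last unit of estimated cumulative hazard.

\begin{theorem}\label{asym}
Assume \eqref{vm}, with censoring as just described, and let $n\to\infty$.

(i) If $p=1$, then for fixed $k\ge1$, $0<r<1$ and $v>0$,
\begin{equation}\label{asb}
\limsup P[R_k>r]\le(1-r)^{k-1},\qquad
\limsup P[V_n>v]\le\frac{1-e^{-v}}{v}.
\end{equation}

(ii) If $p<1$, then $V_n\to\infty$ in probability.

(iii) Suppose that $p=1$, that $G$ is also a continuous von Mises distribution, with auxiliary function $g$, and that $f/g\to\kappa\in[0,\infty)$. Then the finite dimensional distributions of $(\sigma_j)_{j\ge1}$ converge to those of $(\Gamma_{j-I})_{j\ge1}$, where $I$ is an independent Bernoulli variable with $P[I=1]=1/(1+\kappa)$. Moreover,
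\[
\lim P[R_k>r]=\frac{\kappa}{1+\kappa}(1-r)^k .
\]
\end{theorem}

Part (iii) is the setting of \cite{MR}. There $\kappa$ determines only whether a level stretch is present; given that it is, the limit law of $R_k$ is free of $\kappa$. Parts (i) and (ii) dispense with both the von Mises condition on $G$ and the balance condition. The proof is in Section \ref{pf3}.

\section{Examples and Applications}\label{appl}

\subsection{Light and heavy censoring}
If the censoring times lie beyond the support of the lifetimes, then $\sigma_1=0$ and the differences $\sigma_{j+1}-\sigma_j$ are the normalised spacings of an exponential sample. We can then take $\sigma_j=\Gamma_{j-1}$, so the lower bounds in \eqref{inter} are attained. Letting $\kappa\to\infty$ in Theorem \ref{asym}(iii) shows that the upper bounds $\sigma_j\le\Gamma_j$ are approached under heavy censoring. Every censoring scheme lies between these two cases.

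\subsection{Statistical consequences}
\noindent{\it The rule of three.}\
When no event occurs in a prescribed amount $W$ of person-time, $3/W$ is the familiar 95\% upper limit for the event rate; compare \cite{HL}. The level stretch is not prescribed, since it is selected for containing no event. Nevertheless \eqref{inter} gives $P[\sigma_1>3]\le e^{-3}<0.05$. If the population hazard $\lambda(t)$ is nonincreasing, then $\sigma_1\ge\lambda(M(n))W_1$. So $3/W_1$ is a valid 95\% upper limit for the hazard at and beyond the end of follow-up. In the same way $2\lambda(M(n))W_{\min(k,D+1)}$ is stochastically smaller than $\chi^2_{2k}$.

\medskip\noindent{\it Evidence of cure.}\
In the setting of Theorem \ref{asym}, the event $V_n>20$ has asymptotic probability below $0.05$ when there are no cured individuals, and probability tending to $1$ when there are. Neither $\kappa$ nor a norming sequence has to be estimated. For increasing hazards, Part 2 of Theorem \ref{main} and \eqref{pyke} below give the bound on $P[V_n>v]$ for every $n$.

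\medskip\noindent{\it The leukaemia data.}\
In the data of \cite{Ge} displayed in \cite{MR}, the last uncensored time is 23 weeks, and five later times are censored, at 25, 32, 32, 34 and 35 weeks. So $W_1=43$ patient-weeks. Ignoring the rounding to whole weeks, a nonincreasing hazard has the upper limit $3/43\approx0.07$ per week. With $k=4$ we have $\tau_5=10$ and $W_5=169$, and \eqref{beta} gives the $p$-value $(126/169)^3\approx0.41$. Although the level stretch covers a third of the time axis, it is quite compatible with a constant hazard.

\subsection{Comments and related literature}
The closest work on the level stretch is \cite{MR}, which followed \cite{MZ93}, and its sequels \cite{MRS1,MRS2}. These give exact and limiting laws under i.i.d.\ censoring. The exact laws depend on $G$, and the limits need regularity of $G$ at its right endpoint. This includes the parameter free geometric limit in \cite{MRS2}, for which $1-G$ is asymptotically linear at a finite endpoint. The aim of finding a ratio which needs no norming comes from Part 4 of Theorem 1.1 in the 2020 preprint of \cite{MR}. The limit defined there belongs to a ratio of centred extremes; under the same assumptions the uncentred ratio $(M(n)-\tau_1)/M(n)$ tends to $0$. Our $R_k$ needs neither centring nor norming. For cure models in general see \cite{MZ96}, and for the related problem of testing for sufficient follow-up see \cite{XEV,YM}.

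Person-time is the total time on test of reliability theory. Its forward exponential spacings go back to Epstein and Sobel \cite{ES}. Barlow and Proschan \cite{BP} used them to test for a monotone hazard with incomplete data, and the comparison of an increasing with a constant hazard in Part 2 of Theorem \ref{main} is a standard device from that literature. Aalen and Hoem \cite{AH} give the general time change, and Gill \cite{Gi} gives large sample theory. We have not found a backward statement such as \eqref{inter} in this work. The bijection which proves Theorem \ref{word} is a product of adjacent involutions, an idea taken from the description of Sch\"utzenberger's promotion of linear extensions in \cite{St}.

Our proof uses the fact that risk sets only shrink, and it does not cover delayed entry. The bound \eqref{beta} is empty for $k=1$, and we have not determined the best constant in \eqref{sharp}.

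\section{Proofs of Theorems \ref{word} and \ref{mach}}\label{pf2}

\noindent{\bf Proof of Theorem \ref{word}.}\
If $\cL$ is empty then $\nu=0$ and we take $\eta=\xi$. Otherwise $\nu\ge1$. For a word $w$ of length $m$, let $w^{(i)}$ be $w$ with its $i$th letter deleted, and define
\[
B_{m,i}=\{w\in\{0,1\}^m:\ w\notin\cL,\ w^{(i)}\in\cL\},\quad 1\le i\le m.
\]
Since $\cL$ is closed under deletion, $\nu=m$ if and only if $\xi_1\cdots\xi_m\in B_{m,m}$.

For $2\le i\le m$, let $\varphi_i$ exchange letters $i-1$ and $i$ of $w$ if exactly one of $w^{(i-1)}$ and $w^{(i)}$ is in $\cL$, and leave $w$ unchanged otherwise. Exchanging these letters exchanges the words $w^{(i-1)}$ and $w^{(i)}$. Hence $\varphi_i$ is an involution of $\{0,1\}^m$.

We claim that $\varphi_i$ maps $B_{m,i}$ onto $B_{m,i-1}$. Let $w\in B_{m,i}$. If $w^{(i-1)}\in\cL$, then $\varphi_iw=w\in B_{m,i-1}$. If not, then $z=\varphi_iw$ satisfies
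\[
z^{(i-1)}=w^{(i)}\in\cL,\qquad z^{(i)}=w^{(i-1)}\notin\cL.
\]
The second relation and closure under deletion force $z\notin\cL$, so again $z\in B_{m,i-1}$. By symmetry $\varphi_i$ maps $B_{m,i-1}$ into $B_{m,i}$, and the claim follows. Therefore
\[
\Phi=\varphi_2\circ\varphi_3\circ\dots\circ\varphi_m:\ B_{m,m}\to B_{m,1}
\]
is a bijection (the identity if $m=1$) which only rearranges letters. Let $\eta_1\cdots\eta_\nu$ be $\Phi(\xi_1\cdots\xi_\nu)$ written in reverse order, and let $\eta_m=\xi_m$ for $m>\nu$.

To find the law of $\eta$, let $\mathcal C$ be the set of reversals of words in $\bigcup_mB_{m,1}$. A proper suffix of a word in $B_{m,1}$ lies in $\cL$, so no word in $\mathcal C$ is a proper prefix of another. Write $\mu(w)$ for the product of the probabilities of the letters of $w$. Since $\Phi$ is a bijection preserving $\mu$, the word $\eta_1\cdots\eta_\nu$ equals $w\in\mathcal C$ with probability $\mu(w)$. In particular $\sum_{w\in\mathcal C}\mu(w)=1$. As $\nu$ is a stopping time, this word is followed by independent i.i.d.\ letters. But an i.i.d.\ sequence has the same description: the events that it begins with $w$, for $w\in\mathcal C$, are disjoint, their probabilities $\mu(w)$ add to $1$, and on each of them the later letters are i.i.d. So $\eta$ has the law of $\xi$.

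It remains to check \eqref{dinter}. Fix $0\le i<\nu$. The first $i$ maps applied, namely $\varphi_\nu,\dots,\varphi_{\nu-i+1}$, only rearrange the last $i+1$ letters. The later maps do not touch the last $i$ letters. So $\eta_1,\dots,\eta_i$ is a rearrangement of $\xi_{\nu-i},\dots,\xi_\nu$ with one letter omitted. Counting $1$s gives
\begin{equation}\label{count}
\#\{j:\alpha_j\le i\}-1\le\#\{j:\beta_j\le i\}\le\#\{j:\alpha_j\le i\},\quad 0\le i<\nu.
\end{equation}
Also $\eta_1\cdots\eta_\nu$ contains exactly $d$ ones, so $\beta_j\le\nu=\alpha_{d+1}<\beta_{d+1}$ for $j\le d$. For $j<d$, the first inequality in \eqref{count} with $i=\alpha_{j+1}$ gives $\beta_j\le\alpha_{j+1}$. For $j\le d$, the second with $i=\beta_j$ gives $\alpha_j\le\beta_j$ when $\beta_j<\nu$, and this is trivial when $\beta_j=\nu$. \halmos

\bigskip\noindent{\bf Proof of Theorem \ref{mach}.}\
Clearly $A_sy\le y$ and $\Delta y\le y$. Let $y\le z$. If $s\ge|y|$ then $A_sy=0\le A_sz$. If $s<|y|$, the solution $t$ in \eqref{age} is at least as large for $y$ as for $z$, so again $A_sy\le A_sz$. For $\Delta$ we may suppose $z\ne0$. Let $i$ be the index of its first positive coordinate. If $y_i>0$, then $i$ is also the first such index for $y$, and $\Delta y\le\Delta z$. If $y_i=0$, then $\Delta y\le y\le\Delta z$. This proves Part 1.

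For Part 2, condition on $(x_i)$. The state of the exponential sample at time $t$ has coordinates $(x_i-t)^+1_{[X_i>t]}$. Suppose it equals $y$ at time $0$ or just after an observed death. By lack of memory, the next observed death is that of individual $i$, after a further time in $\rmd t$, with conditional probability
\[
1_{[t<y_i]}\exp\Big\{-\sum_l\min(y_l,t)\Big\}\rmd t.
\]
Substitute $s=\sum_l\min(y_l,t)$, so that $\rmd s=\#\{l:y_l>t\}\,\rmd t$. We find that the exposure $s$ until the next death has density $e^{-s}$ on $(0,|y|)$, and that the individual who dies is uniform on the support of $A_sy$. With the remaining probability $e^{-|y|}$ there is no further death, and the further exposure is $|y|$.

This is the recursion in the theorem, except that there the individual who dies is the first member of the risk set in the list $\pi(1),\dots,\pi(n)$. We check that this choice is also conditionally uniform. Condition on all the $E_j$ and on the identities, in order, of those who died earlier. These determine the present risk set. It is contained in every earlier risk set and includes nobody who has died. Permuting its members among their places in the list therefore changes none of the earlier choices. Hence each member is equally likely to come first. \halmos

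\section{Proof of Theorem \ref{main}}\label{pf1}

\subsection{The interlacing}
Regard $S=(D,\sigma_1,\dots,\sigma_{D+1})$ as a random element of the disjoint union of the spaces $\R^{d+1}$, $0\le d\le n$, and $\Gamma=(\Gamma_j)$ as one of $\R^\infty$. Relation \eqref{inter} defines a closed subset of the product. Suppose that pairs $(S^h,\Gamma^h)$ lie in this set, and that $S^h\Rightarrow S$ and $\Gamma^h\Rightarrow\Gamma$ separately. The pairs are then tight, and any subsequential limit is a coupling of $S$ and $\Gamma$ satisfying \eqref{inter}. By the transfer theorem \cite[Theorem 6.10]{Ka} such a coupling can be realised on an extension of the original space. So it suffices to construct approximating pairs.

In particular we may assume that the $x_i$ are finite. Indeed, replacing $x_i$ by $\min(x_i,c)$ leaves $S$ unchanged on $[\max_iX_i<c]$, and we can let $c\to\infty$.

Take $y^0$ and $(E_j)$ from Theorem \ref{mach}. For $h>0$, let $\xi_m=1$ if the interval $((m-1)h,mh]$ contains one of the sums $E_1+\dots+E_j$, and $\xi_m=0$ otherwise. These letters are i.i.d., independent of $y^0$, with $P[\xi_1=1]=1-e^{-h}$. Let a word act on $y^0$ one letter at a time, from left to right, with $0$ acting as $A_h$ and $1$ as $\Delta$. Let $\cL$ be the set of words which leave a nonzero state.

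By Part 1 of Theorem \ref{mach}, deleting a letter can only increase the state at that point, and the later letters preserve the inequality. So $\cL$ is closed under deletion. Also $\nu<\infty$, since no word with $n$ ones is in $\cL$. Apply Theorem \ref{word} conditionally on $y^0$, and put
\[
S^h=(d,h\alpha_1,\dots,h\alpha_{d+1}),\qquad \Gamma^h=(h\beta_j)_{j\ge1}.
\]
These interlace by \eqref{dinter}. The gaps of $(\beta_j)$ are i.i.d.\ geometric with parameter $1-e^{-h}$, so $\Gamma^h\Rightarrow\Gamma$ as $h\downarrow0$.

We finish by showing that $S^h\to(D',\sigma'_1,\dots,\sigma'_{D'+1})$ almost surely. Since $E_j$ has a density and is independent of the earlier states, almost surely
\begin{equation}\label{generic}
E_j\ne\sum_l\min(y_l^{j-1},y_i^{j-1}),\quad 1\le i\le n,\ 1\le j\le D'+1.
\end{equation}
For small $h$ the first $n+1$ partial sums of $(E_j)$ lie in different intervals. For $j\le n+1$, the run of $0$s before the $j$th $1$ then acts as $A_{e_j}$, where $|e_j-E_j|\le2h$.

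By induction on $j\le D'$, the state after the $j$th $1$ converges to $y^j$ and has the same support for small $h$. To see this, note that the solution $t$ of \eqref{age} is continuous in $(s,y)$ on $\{s<|y|\}$. By \eqref{generic}, its value at $(E_j,y^{j-1})$ differs from every coordinate of $y^{j-1}$. So for small $h$ the state just before the $j$th $1$ has the same support as its limit $A_{E_j}y^{j-1}$, and $\Delta$ removes the same coordinate from both.

If $y^{D'}=0$, then for small $h$ the word stops at its $D'$th $1$ (it is empty if $D'=0$). If $y^{D'}\ne0$, then $E_{D'+1}>|y^{D'}|$ by \eqref{generic}. The word then stops within the next run of $0$s, after $(|y^{D'}|+o(1))/h$ of them. In both cases $d=D'$ for small $h$, and $h\alpha_j\to\sigma_j'$ for each $j$. By Part 2 of Theorem \ref{mach}, $S^h\Rightarrow S$. This proves Part 1.

\subsection{Increasing hazards}
Let $1\le k\le D$, and let $\lambda$ be the right derivative of $\Lambda$ at $\tau_1$, which is almost surely finite. Convexity and \eqref{defs} give
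\[
\sigma_1\ge\lambda W_1,\qquad \sigma_{k+1}-\sigma_1\le\lambda(W_{k+1}-W_1).
\]
Hence $W_1\sigma_{k+1}\le\sigma_1W_{k+1}$, and by \eqref{inter},
\[
R_k\le\sigma_1/\sigma_{k+1}\le\Gamma_1/\Gamma_k .
\]
For $k\ge2$ the last ratio is distributed as the minimum of $k-1$ independent uniform variables. This proves Part 2.

\subsection{The lost degree of freedom}
We use censoring under which a few individuals are followed for much longer than the rest. Put $a=1-r$ and $\rho=r/a$. On $[D\ge k]$, we have $R_k>r$ if and only if $W_1>\rho(W_{k+1}-W_1)$. Fix $0<\delta<\varepsilon$, and for $0\le\theta\le\delta$ define
\[
u(\theta)=\log\frac{1+\varepsilon}{1+\varepsilon-\theta}+a\log\frac{1+\varepsilon-\theta}{\varepsilon-\theta},
\qquad
c(\theta)=(\varepsilon-\theta)\big(u(\delta)-u(\theta)\big).
\]
Since $u'(\theta)=r/(1+\varepsilon-\theta)+a/(\varepsilon-\theta)>0$, the function $c$ decreases strictly to $c(\delta)=0$. Take $\delta$ so small that $c(0)<r$.

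Let $\ell=u(\delta)$, $m=\lceil\varepsilon k\rceil$ and $n=k+m$. For $z$ in the interval $J=[k(r-c(0)),kr]$, let $P_z$ refer to unit exponential lifetimes and i.i.d.\ censoring times which equal $\ell+z$ with probability $1/m$ and $\ell$ otherwise. We shall average over $z$.

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered true lifetimes, with $X_{(0)}=0$. The spacings $E_i=(n-i+1)(X_{(i)}-X_{(i-1)})$ are i.i.d.\ unit exponential. For $0\le j\le\delta k$ put
\[
S_j=E_{j+1}+\dots+E_{j+k},\qquad c_j=(m-j)(\ell-X_{(k+j)}).
\]
Let $C_j$ be the event that $c_j>0$, that the $m-j$ longest lived individuals are all censored, and that exactly one of them has censoring time $\ell+z$. On $C_j$,
\[
D=k+j,\qquad W_1=z+c_j,\qquad W_{k+1}-W_1=S_j .
\]
In particular the $C_j$ are disjoint. Given $E_1,\dots,E_{k+j}$ with $c_j>0$, lack of memory shows that $C_j$ has probability
\[
\frac{m-j}{m}\Big(1-\frac1m\Big)^{m-j-1}e^{-z-c_j}\ \ge\ \frac{1-\delta/\varepsilon}{e}\,e^{-z-c_j}.
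\]
Integrating $s_k(r)\ge P_z[R_k>r]$ over $J$ therefore gives
\begin{equation}\label{avg}
kc(0)\,s_k(r)\ge\frac{1-\delta/\varepsilon}{e}\sum_{0\le j\le\delta k}
\EE\Big[1_{[c_j>0]}\int_Je^{-z-c_j}1_{[z+c_j>\rho S_j]}\,\rmd z\Big].
\end{equation}

Let $Q_j$ be the probability measure with density $a^{-k}e^{-\rho S_j}$. Under $Q_j$ the $E_i$ remain independent and exponential, but $E_{j+1},\dots,E_{j+k}$ have mean $a$. With $E$ a further independent unit exponential, the expectation in \eqref{avg} equals
\[
a^k\,Q_j\big[c_j>0,\ \rho S_j-c_j+E\in J\big].
\]
Fix $0<\theta<\delta$, take $j=\lfloor\theta k\rfloor$ and let $k\to\infty$. Under $Q_j$, the variable $X_{(k+j)}=\sum_{i\le k+j}E_i/(n-i+1)$ has mean tending to $u(\theta)$ and variance $O(1/k)$. So $c_j/k\to c(\theta)$ and $\rho S_j/k\to r$ in probability. As $0<c(\theta)<c(0)$, the $Q_j$-probability above tends to $1$. By bounded convergence in $\theta$, the sum in \eqref{avg} is asymptotic to $\delta ka^k$. Thus
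\[
\liminf_{k\to\infty}\frac{s_k(r)}{a^k}\ge\frac{(1-\delta/\varepsilon)\,\delta}{e\,c(0)}.
\]
As $\delta\downarrow0$ we have $c(0)/\delta\to\varepsilon u'(0)=a+r\varepsilon/(1+\varepsilon)$. Letting $\varepsilon\downarrow0$ afterwards gives the lower bound $1/(ea)$, which is \eqref{sharp}. \halmos

\section{Proof of Theorem \ref{asym}}\label{pf3}
Since $F$ and $G$ have infinite right endpoints, $P[t<T_1^*\le U_1]>0$ for every $t$. Hence $D\to\infty$ and $\tau_1\to\infty$ in probability. For each $n$ we use the coupling \eqref{inter}, and we write $Y_j=Y(\tau_j)$.

\subsection{The case $p=1$}
We first show that the hazard is nearly constant over the range of interest. We have $Y\ge1$ on $(\tau_1,M(n)]$ and $Y\ge Y_j$ on $(\tau_{j+1},\tau_j]$. Put $Z=\sup_{j\ge1}\Gamma_{j+1}/j$, a finite random variable whose law does not depend on $n$. For $1\le k\le D$,
\begin{equation}\label{window}
\Lambda(M(n))-\Lambda(\tau_{k+1})\le\sigma_1+\sum_{j=1}^k\frac{\sigma_{j+1}-\sigma_j}{Y_j}
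\le\Gamma_1+Z\sum_{j=1}^k\frac1{Y_j}.
\end{equation}
The second inequality follows on summing by parts, because $1/Y_j$ decreases in $j$ and $\sigma_{j+1}-\sigma_1\le jZ$.

Let $k$ be either fixed or equal to $K$. In both cases the right side of \eqref{window} is bounded in probability. Since $\Lambda(M(n))\to\infty$, it follows that $\tau_{k+1}\to\infty$ in probability. For $t_0<s<t$, \eqref{vm} gives
\[
\Big|\log\frac{f(t)}{f(s)}\Big|\le\int_s^t\frac{|f'(u)|}{f(u)}\,\rmd u
\le\sup_{u>s}|f'(u)|\,\big(\Lambda(t)-\Lambda(s)\big).
\]
So the ratio $\omega_n$ of the largest to the smallest value of $f$ on $[\tau_{k+1},M(n)]$ tends to $1$ in probability. On $[D\ge k,\ \tau_{k+1}>t_0]$ we have, for $2\le j\le k$,
\begin{equation}\label{near}
\frac{W_1}{W_{j+1}-W_1}\le\omega_n\frac{\sigma_1}{\sigma_{j+1}-\sigma_1}\le\omega_n\frac{\Gamma_1}{\Gamma_j-\Gamma_1}.
\end{equation}
For fixed $k\ge2$ this gives the first bound in \eqref{asb}, which is trivial for $k=1$.

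For $k=K$, \eqref{near} gives $V_n\le\omega_n\Gamma_1Z^*$, where $Z^*=\sup_{j\ge1}j/(\Gamma_{j+1}-\Gamma_1)$. The variable $Z^*$ is independent of $\Gamma_1$ and is distributed as $\sup_{t>0}\Pi(t)/t$ for a unit rate Poisson counting process $\Pi$. It is classical that this supremum exceeds $x\ge1$ with probability $1/x$; see \cite{Py}. Hence
\begin{equation}\label{pyke}
P[\Gamma_1Z^*>v]=\EE\min(1,\Gamma_1/v)=(1-e^{-v})/v .
\end{equation}
This is continuous in $v$, and (i) follows.

For (iii), the observed times have hazard $1/f+1/g$ at large arguments. Let $T^{(1)}>T^{(2)}>\cdots$ be their order statistics. For any fixed number of indices $i$, the variables
\[
i\int_{T^{(i+1)}}^{T^{(i)}}\Big(\frac1{f(t)}+\frac1{g(t)}\Big)\rmd t
\]
coincide, with probability tending to $1$, with normalised spacings of a unit exponential sample. Given the observed times the censor indicators are independent, and an observation at a large time $t$ is uncensored with probability $g(t)/(f(t)+g(t))\to1/(1+\kappa)$. The same ratio is the fraction of the total hazard contributed by $1/f$.

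So the exposures beyond $T^{(1)},T^{(2)},\dots$ converge in distribution to $0$ followed by the points of a Poisson process of rate $1+\kappa$. In the limit each point is independently marked uncensored with probability $1/(1+\kappa)$. The marked points form a unit rate Poisson process, together with a point at $0$ with probability $1/(1+\kappa)$. This is the stated limit for $(\sigma_j)$. Since $\omega_n\to1$, we also get $R_k\Rightarrow(1-I)\Gamma_1/\Gamma_{k+1}$, which completes (iii).

\subsection{The case $p<1$}
Now $\Lambda(\infty)<\infty$. Let $D(t)$ be the number of uncensored observations exceeding $t$, and let $\sigma(t)=\sum_i(\Lambda(T_i)-\Lambda(t))^+$. The process counting observed deaths has compensator $\int Y\rmd\Lambda$ (see \cite{ABGK}), so
\begin{equation}\label{comp}
\EE D(t)=\EE\sigma(t),\qquad
\EE\sum_{j=1}^{D(t)}\frac1{Y_j}\le\Lambda(\infty)-\Lambda(t).
\end{equation}

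First, $\sigma_1$ is bounded away from $0$ in probability. Fix $\delta>0$. For large $n$ choose $t_n$ with $\EE D(t_n)=\delta$, so that $t_n\to\infty$. The summands of $\sigma(t_n)$ are i.i.d.\ and lie in $[0,\Lambda(\infty)-\Lambda(t_n)]$. Hence $\sigma(t_n)$ has mean $\delta$ and variance at most $\delta(\Lambda(\infty)-\Lambda(t_n))\to0$. On $[D(t_n)=0]$ we have $\sigma_1\ge\sigma(t_n)$. Therefore $\limsup P[\sigma_1<\delta/2]\le\delta$.

Next, $f(t)=o(t)$, so for almost all large $t$,
\[
\frac{\rmd}{\rmd t}\log\big(tF'(t)\big)=\frac1t-\frac{1+f'(t)}{f(t)}\le-\frac1t .
\]
Thus $tF'(t)\to0$. The population hazard is at most $F'/(1-p)$, so on $[\tau_1>t_0]$,
\[
\sigma_1\le\frac{W_1}{\tau_1}\cdot\frac{\sup_{t\ge\tau_1}tF'(t)}{1-p}.
\]
It follows that $W_1/\tau_1\to\infty$ in probability.

Finally, given $\varepsilon>0$, fix $t$ with $\Lambda(\infty)-\Lambda(t)<\varepsilon$. By \eqref{comp} and Markov's inequality, $K\ge D(t)$ with probability at least $1-\varepsilon$. Also $D(t)/n$ converges in probability to a positive constant. Since $W_{K+1}-W_1\le n\tau_1$, on $[K\ge1]$ we have
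\[
V_n\ge\frac{K-1}{n}\cdot\frac{W_1}{\tau_1}.
\]
So $\liminf P[V_n>v]\ge1-\varepsilon$ for every $v$, and (ii) follows. \halmos

\end{document}
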